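# Chain Rules for Graph-Convex Mappings by Elimination

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Pennanen's two chain rules for a composition $T\circ S$ of graph-convex mappings between finite-dimensional spaces. The rule for recession mappings assumes that $S$ and $T$ are closed, that their composition has a nonempty graph, and that $RS(0)\cap(RT)^{-1}(0)$ is a subspace. The rule for graphical derivatives assumes that the range of $S$ and the domain of $T$ have a common relative interior point. Both rules, including their adjoint forms and the closedness assertion of the first, follow from Fourier–Motzkin elimination of the intermediate variable. The only other tool is the separation of a point from a closed convex set.

## 1. Introduction

A set-valued mapping $S$ with a convex graph has two natural conical approximations. The recession mapping $RS$ describes it at infinity, and the graphical derivative $DS$ describes it near a point of the graph. The main results of Pennanen [5, Theorems 3.3 and 4.3] say how these approximations and their adjoints behave under composition in finite dimensions. If $S$ and $T$ are closed and convex, $\operatorname{rge}S$ meets $\operatorname{dom}T$, and $RS(0)\cap(RT)^{-1}(0)$ is a subspace, then $T\circ S$ is closed and

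$$R(T\circ S)=RT\circ RS,\qquad R^*(T\circ S)=\operatorname{cl}(R^*S\circ R^*T).$$

If $S$ and $T$ are convex and $\operatorname{ri}\operatorname{rge}S$ meets $\operatorname{ri}\operatorname{dom}T$, then, at matching points of the graphs,

$$D(T\circ S)=\operatorname{cl}(DT\circ DS),\qquad D^*(T\circ S)=D^*S\circ D^*T.$$

Our aim is to prove both theorems, with their original hypotheses and all their conclusions, by one elementary argument.

The proofs in [5] represent the graph of $T\circ S$ as a projection of an intersection and then draw on Rockafellar [6]. The first needs the theorem on closed linear images [6, Theorem 9.1]. The second needs the tangent cone rules for images and intersections, and the formula for the relative interior of a graph [6, Theorem 6.8]. Both adjoint formulas require the duality theorem for products of convex processes [6, Theorem 39.8], with further lemmas to verify its hypotheses.

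The simplest later treatments known to us concern the formula for $D^*(T\circ S)$. Mordukhovich and Nam [4, Theorem 11.2] derive it, under a condition on the graphs, from the normal cone intersection rule. That rule rests in turn on proper separation and the calculus of relative interiors. Cuong, Mordukhovich, Nam and Sandine [3, Theorem 6.3] reach the condition on the range and the domain by adding [6, Theorem 6.8]. One can also use the perturbation method of [7], which transfers the work to the existence of a subgradient of a value function.

We use none of these results. A pair $(x,v)$ belongs to the graph of a composition of closed convex mappings when a system of linear inequalities can be solved for the intermediate variable, and we eliminate that variable one coordinate at a time. In the recession rule, the inequalities come from the *half-spaces containing* the two graphs. In the derivative rule we compose the adjoints, and the inequalities come from the *points of* the two graphs. In both cases the qualification condition ensures that a coordinate with bounds on one side also has bounds on the other, which is all that elimination requires.

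Thus one lemma replaces the closed image theorem, the intersection rules and the duality theorem. Relative interiors enter only through their definition, and compactness only through the existence of a nearest point. The formula for $D^*(T\circ S)$ needs no separation theorem at all.

The elimination method is that of Fourier and Motzkin, and its basic step is also familiar from the proof of the Hahn–Banach theorem. Blair [2] applied it to infinite systems over an extension of the real field. The closest earlier work is that of Basu, Martin and Ryan [1], who develop it for infinite real systems. They prove the one-variable step [1, Theorem 2.2], relate complete elimination to the recession cone being a subspace [1, Theorems 2.16 and A.2], and deduce Slater's duality theorem. Lemma 2.2 below is a version of their elimination results with parameters, and we claim no novelty for it. Our contribution is the direct reduction of the two chain rules to this lemma.

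Section 2 proves the separation and elimination lemmas. Sections 3 and 4, which are independent of each other, prove the chain rules.

## 2. Preliminaries

All spaces are real and finite-dimensional, and all cones contain the origin. The *graph* of $S:X\rightrightarrows U$ is $\operatorname{gph}S=\{(x,u)\mid u\in S(x)\}$, and its projections on $X$ and $U$ are $\operatorname{dom}S$ and $\operatorname{rge}S$. Inclusions, closures, closedness and convexity of mappings refer to their graphs. A mapping is *sublinear* when its graph is a convex cone. We write $x\in S^{-1}(u)$ for $u\in S(x)$.

Given $T:U\rightrightarrows V$, the relation $v\in(T\circ S)(x)$ means that $u\in S(x)$ and $v\in T(u)$ for some $u$. Composition preserves convexity and sublinearity, since the intermediate points $u$ can be combined with the same coefficients as the pairs $(x,v)$.

For any $S$, define $S^*:U^*\rightrightarrows X^*$ by

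$$x^*\in S^*(u^*)\iff\langle x,x^*\rangle\le\langle u,u^*\rangle\quad\forall(x,u)\in\operatorname{gph}S.$$

For sublinear $S$ this is the *upper adjoint*, written $S^{*+}$ in [5]. The mapping $S^*$ is closed, and it does not change when $\operatorname{gph}S$ is replaced by the closed cone it generates. Adding the defining inequalities of $S^*$ and $T^*$ gives

$$S^*\circ T^*\subset(T\circ S)^*.\tag{2.1}$$

An inequality $\langle\cdot,a\rangle\le\alpha$ is *valid* on a set if every point of the set satisfies it, and *homogeneous* if $\alpha=0$. We include the usual proof of the following classical fact.

**Lemma 2.1.**

(i) *A nonempty closed convex set $C$ is the solution set of the inequalities valid on it.*

(ii) *A point that satisfies all homogeneous inequalities valid on a convex cone $K$ belongs to $\operatorname{cl}K$.*

**Proof.** Let $z\notin C$, and let $p$ be a point of $C$ nearest to $z$ in a Euclidean norm. For $c\in C$, the derivative of $|z-p-t(c-p)|^2$ at $t=0$ is nonnegative, so $\langle c-p,z-p\rangle\le0$. This inequality fails for $c=z$, which proves (i). An inequality valid on $\operatorname{cl}K$ has $\alpha\ge0$, and by scaling it remains valid with $\alpha=0$. Hence (ii) follows from (i). □

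A point *solves* a set $\Sigma$ of linear functions if every member of $\Sigma$ is nonpositive at that point.

**Lemma 2.2 (Elimination).** *Let $\Sigma$ be a convex cone of linear functions of $(z,w)\in Z\times W$, and let $\Sigma_0$ consist of the members that do not depend on $w$. Assume that*

$$L=\{w\mid(0,w)\text{ solves }\Sigma\}$$

*is a subspace. Then $z$ solves $\Sigma_0$ if and only if $(z,w)$ solves $\Sigma$ for some $w$.*

**Proof.** The "if" part is obvious. For the converse, take $W=\mathbb R^n$ and use induction on $n$, the case $n=0$ being trivial.

Let $n=1$, let $z$ solve $\Sigma_0$, and write the members of $\Sigma$ as $a(z)+bw$. If $b$ is always zero, any $w$ will do. Otherwise $b$ takes both signs, or else $L$ would be a half-line. After scaling, the members with $b\ne0$ have the form $a_-(z)-w$ or $a_+(z)+w$, and they require that

$$a_-(z)\le w\le-a_+(z).$$

Each sum $a_-+a_+$ belongs to $\Sigma_0$, so no lower bound exceeds an upper bound. Since there are bounds of both kinds, the supremum of the lower bounds is finite and serves as $w$.

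For $n>1$, write $w=(w',w_n)$, and let $\Sigma'$ be the cone of members that do not depend on $w_n$. The set $\{w_n\mid(0,w_n)\in L\}$ is a subspace, so the case $n=1$ applies with $(z,w')$ in place of $z$. It says that the solutions of $\Sigma'$ are exactly the projections of the solutions of $\Sigma$. In particular, $\{w'\mid(0,w')\text{ solves }\Sigma'\}$ is a projection of $L$, hence a subspace. By induction, a solution of $\Sigma_0$ extends to a solution of $\Sigma'$, and therefore to a solution of $\Sigma$. □

## 3. Recession mappings

The *recession cone* of a nonempty convex set $C$ is

$$\operatorname{rc}C=\{y\mid z+ty\in C\ \ \forall z\in C,\ \forall t>0\}.$$

For a convex mapping $S$ with a nonempty graph, the *recession mapping* $RS$ is given by $\operatorname{gph}RS=\operatorname{rc}\operatorname{gph}S$, and we put $R^*S=(RS)^*$.

**Lemma 3.1.** *If $C=\{z\mid\langle z,a_i\rangle\le\alpha_i\ \forall i\in I\}$ is nonempty, then*

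$$\operatorname{rc}C=\{y\mid\langle y,a_i\rangle\le0\ \ \forall i\in I\}.$$

**Proof.** For $z\in C$, we have $\langle z+ty,a_i\rangle\le\alpha_i$ for all $t>0$ exactly when $\langle y,a_i\rangle\le0$. □

So we only need to describe $T\circ S$ and $RT\circ RS$ by the same inequalities, with and without their constant terms. The standard homogenizing variable $\tau$ (see [6, Section 8]) lets us do both at once.

**Theorem 3.2** ([5, Theorem 3.3]). *For closed convex mappings $S:X\rightrightarrows U$ and $T:U\rightrightarrows V$ with $\operatorname{rge}S\cap\operatorname{dom}T\ne\emptyset$, one has $R(T\circ S)\supset RT\circ RS$. If, moreover, $RS(0)\cap(RT)^{-1}(0)$ is a subspace, then $T\circ S$ is closed and*

$$R(T\circ S)=RT\circ RS,\qquad R^*(T\circ S)=\operatorname{cl}(R^*S\circ R^*T).$$

**Proof.** Let $u'\in RS(x')$ and $v'\in RT(u')$. Whenever $u\in S(x)$, $v\in T(u)$ and $t>0$, we have $u+tu'\in S(x+tx')$ and $v+tv'\in T(u+tu')$. This proves the inclusion.

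Now assume the subspace condition, and consider all pairs of inequalities

$$\begin{aligned}\langle x,x^*\rangle-\langle u,u_1^*\rangle&\le\alpha&&\text{valid on }\operatorname{gph}S,\\ \langle u,u_2^*\rangle-\langle v,v^*\rangle&\le\beta&&\text{valid on }\operatorname{gph}T.\end{aligned}\tag{3.1}$$

The corresponding functions

$$(x,v,\tau;u)\mapsto\langle x,x^*\rangle+\langle u,u_2^*-u_1^*\rangle-\langle v,v^*\rangle-\tau(\alpha+\beta)$$

form a convex cone $\Sigma$. Either inequality in (3.1) may be taken to be $0\le0$, so Lemmas 2.1(i) and 3.1 give

$$\begin{aligned}(x,v,1;u)\text{ solves }\Sigma&\iff u\in S(x),\ v\in T(u),\\ (x,v,0;u)\text{ solves }\Sigma&\iff u\in RS(x),\ v\in RT(u).\end{aligned}$$

Thus Lemma 2.2 applies with $z=(x,v,\tau)$, $w=u$ and $L=RS(0)\cap(RT)^{-1}(0)$. Let $I$ be the convex cone of triples $(v^*,x^*,\alpha+\beta)$ that come from pairs (3.1) with $u_1^*=u_2^*$. The lemma yields

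$$\begin{aligned}\operatorname{gph}(T\circ S)&=\{(x,v)\mid\langle x,x^*\rangle-\langle v,v^*\rangle\le\gamma\ \ \forall(v^*,x^*,\gamma)\in I\},\\ \operatorname{gph}(RT\circ RS)&=\{(x,v)\mid\langle x,x^*\rangle-\langle v,v^*\rangle\le0\ \ \forall(v^*,x^*,\gamma)\in I\}.\end{aligned}\tag{3.2}$$

The first set is therefore closed. It is nonempty by assumption, so by Lemma 3.1 the second is its recession cone.

For the adjoint formula, let $K$ be the projection of $I$ on $V^*\times X^*$. By the second line of (3.2), the homogeneous inequalities in $(v^*,x^*)$ that are valid on $K$ are precisely those defining $(RT\circ RS)^*$. By Lemma 3.1, each pair (3.1) has $x^*\in R^*S(u_1^*)$ and $u_2^*\in R^*T(v^*)$, so $K\subset\operatorname{gph}(R^*S\circ R^*T)$. Lemma 2.1(ii) now gives

$$\operatorname{gph}(RT\circ RS)^*\subset\operatorname{cl}K\subset\operatorname{cl}\operatorname{gph}(R^*S\circ R^*T).$$

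The last set is contained in the first by (2.1), because adjoints are closed. □

Taking $X=\{0\}$, $S(0)=C$ and $T$ linear gives the closed image theorem in the form [5, Lemma 3.1(i)], which was the starting point of the original proof.

## 4. Graphical derivatives

The *tangent cone* to a convex set $C$ at $z\in C$ is the closed convex cone $\operatorname{cl}\bigcup_{\lambda>0}\lambda(C-z)$. For a convex mapping $S$ and $u\in S(x)$, the tangent cone to $\operatorname{gph}S$ at $(x,u)$ is the graph of the *graphical derivative* $DS(x\,|\,u)$. The *coderivative* is $D^*S(x\,|\,u)=(DS(x\,|\,u))^*$.

The next lemma supplies the hypothesis needed for elimination.

**Lemma 4.1.** *If the convex sets $C_1,C_2\subset U$ have a common relative interior point, then*

$$L=\{u^*\mid\langle u_2-u_1,u^*\rangle\le0\ \ \forall u_1\in C_1,\ \forall u_2\in C_2\}$$

*is a subspace.*

**Proof.** Let $c$ be such a point, and let $u_i\in C_i$. For small $\varepsilon>0$, the points $u_i'=c-\varepsilon(u_i-c)$ belong to $C_i$, and $u_2'-u_1'=-\varepsilon(u_2-u_1)$. Hence every $u^*\in L$ vanishes at $u_2-u_1$, so $L=(C_2-C_1)^\perp$. □

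**Theorem 4.2** ([5, Theorem 4.3]). *For convex mappings $S:X\rightrightarrows U$ and $T:U\rightrightarrows V$, and any points with $\bar u\in S(\bar x)$ and $\bar v\in T(\bar u)$, one has*

$$\begin{aligned}D(T\circ S)(\bar x\,|\,\bar v)&\subset\operatorname{cl}\big(DT(\bar u\,|\,\bar v)\circ DS(\bar x\,|\,\bar u)\big),\\ D^*(T\circ S)(\bar x\,|\,\bar v)&\supset D^*S(\bar x\,|\,\bar u)\circ D^*T(\bar u\,|\,\bar v).\end{aligned}$$

*Both are equalities when $\operatorname{ri}\operatorname{rge}S\cap\operatorname{ri}\operatorname{dom}T\ne\emptyset$.*

**Proof.** Translate $\bar x$, $\bar u$ and $\bar v$ to the origins of their spaces, and drop them from the notation. The graph of each derivative is then the closed cone generated by the original graph. In particular,

$$D^*S=S^*,\qquad D^*T=T^*,\qquad D^*(T\circ S)=(T\circ S)^*.$$

The first inclusion holds because $\operatorname{cl}(DT\circ DS)$ is closed and sublinear and contains $T\circ S$. The second is (2.1).

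Now assume the relative interior condition. Let $\Sigma$ consist of the functions

$$(x^*,v^*;u^*)\mapsto\lambda\big(\langle x,x^*\rangle+\langle u_2-u_1,u^*\rangle-\langle v,v^*\rangle\big),$$

where $\lambda\ge0$, $(x,u_1)\in\operatorname{gph}S$ and $(u_2,v)\in\operatorname{gph}T$. This is a convex cone, since it is generated by a linear image of the convex set $\operatorname{gph}S\times\operatorname{gph}T$. Both graphs contain the origin, so

$$(x^*,v^*;u^*)\text{ solves }\Sigma\iff x^*\in S^*(u^*),\ u^*\in T^*(v^*).$$

A member with $\lambda>0$ is independent of $u^*$ exactly when $u_1=u_2$. With $z=(x^*,v^*)$ and $w=u^*$ in Lemma 2.2, this means that

$$(x^*,v^*)\text{ solves }\Sigma_0\iff x^*\in(T\circ S)^*(v^*).$$

The set $L$ is a subspace by Lemma 4.1, applied to $\operatorname{rge}S$ and $\operatorname{dom}T$. Hence Lemma 2.2 gives $(T\circ S)^*=S^*\circ T^*$, which is the coderivative equality.

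By this equality and (2.1),

$$D^*(T\circ S)=D^*S\circ D^*T\subset(DT\circ DS)^*.$$

That is, every homogeneous inequality valid on the closed convex cone $\operatorname{gph}D(T\circ S)$ is valid on $\operatorname{gph}(DT\circ DS)$. Lemma 2.1(ii) gives $\operatorname{cl}(DT\circ DS)\subset D(T\circ S)$. □

Taking $X=\{0\}$, $S(0)=C_1$ and $T$ equal to the identity restricted to $C_2$ gives the tangent and normal cone rules for the intersection of convex sets with $\operatorname{ri}C_1\cap\operatorname{ri}C_2\ne\emptyset$. These are the rules from which the proofs in [3, 4, 5] begin.
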